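\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\sc Proof:}}{~\hfill$\Box$\par\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Ai}{Ai}
\def\C{\mathbb{C}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\eps{\varepsilon}
\begin{document}

\title{Moments of roots of Hermite polynomials, their zeros and a Y-shaped limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum of the $(2k)^{\rm th}$ powers of the roots of the monic Hermite polynomial $H_n$ is a polynomial $A_k(n)$ of degree $k+1$. In this paper we ask where the zeros of $A_k$ itself lie as $k\to\infty$. In the first theorem we show that the empirical distribution of these zeros, divided by $k$, converges weakly to an explicit probability measure on an unbounded Y-shaped set in the complex plane. In the second theorem we show that $A_k$ has $\alpha k+\beta k^{1/3}+\gamma\log k+O(1)$ real zeros, with explicit constants $\alpha\approx0.1173$, $\beta\approx0.859$ and $\gamma\approx0.044$, and that the real zeros below $(\alpha-\eps)k$ are exponentially close to consecutive integers. Both theorems follow from asymptotic formulae for $A_k(x)$ which cover all complex $x=O(k)$. We also show that the largest zeros are of order $k^{3/2}$ and are governed by the area of the Brownian excursion.
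\end{abstract}

\section{Introduction}

The monic Hermite polynomial $H_n$ is the expected characteristic polynomial of an $n\times n$ Wigner matrix with off-diagonal variance one. Let $M_n(k)$ be the sum of the $k^{\rm th}$ powers of its roots. Kornyik and Michaletzky \cite{KM} showed that $M_n(2k)$ is a polynomial in $n$. Writing a variable $x$ in place of $n$, they found that it begins with
\[
C_kx^{k+1}-\left(2^{2k-1}-\binom{2k-1}{k}\right)x^k,
\]
where $C_k$ is the Catalan number. The first coefficient yields the semicircle law for the roots of $H_n$.

\begin{definition}
The $k^{\rm th}$ moment polynomial is the polynomial $A_k$ with $A_k(n)=M_n(2k)$ for all $n\geq1$. Its zeros, listed with multiplicity, are denoted by $x^{(k)}_0,\dots,x^{(k)}_k$.
\end{definition}

This is the polynomial $A(k,1)$ of \cite{KM}. For example,
\[
A_1=x(x-1),\qquad A_2=x(x-1)(2x-3),\qquad A_3=x(x-1)(5x^2-17x+15),
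\]
so non-real zeros appear at $k=3$. The two coefficients above show that the sum of the zeros is asymptotic to $\frac{\sqrt\pi}2k^{3/2}$. It is natural to ask whether these zeros obey a limit law of their own, and how many of them are real. We have not found these questions in the literature.

We shall use two known descriptions of $A_k$. By Hermite's differential equation, $G=H_n'/H_n=\sum_kA_k(n)z^{-2k-1}$ satisfies
\begin{equation}\label{riccati}
G'+G^2-zG+x=0
\end{equation}
with $x=n$. Hence for every $x\in\C$ the series $\sum_kA_k(x)z^{-2k-1}$ is the unique formal solution of (\ref{riccati}) in negative powers of $z$. Secondly, the three-term recursion turns $G=nH_{n-1}/H_n$ into a continued fraction, whose expansion \cite{Fl} gives
\begin{equation}\label{dyck}
A_k(x)=x\sum_{P}\prod_{i=1}^k\bigl(x-h_i(P)\bigr).
\end{equation}
Here $P$ runs over the $C_k$ Dyck paths of length $2k$, and $h_i(P)\in\{1,\dots,k\}$ is the height reached by the $i^{\rm th}$ up-step.

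The same polynomials occur elsewhere. Arqu\`es and B\'eraud \cite{AB} proved that $(-1)^{k+1}A_k(-v)$ counts the rooted orientable maps with $k$ edges, of any genus, by the number of vertices. After division by $v$ it is a moment of the associated Hermite weight of Askey and Wimp \cite{AW}; see Drake \cite{Dr}. The asymptotic results we know of keep one of the two variables fixed. For fixed $k$, Buc-d'Alch\'e \cite{Bu} expressed the expansion in $1/n$ through distances in plane trees. For fixed $x$ near $-1$, Bodini, Courtiel, Dovgal and Hwang \cite[proof of Theorem 4]{BCDH} obtained, in our notation,
\begin{equation}\label{fixedx}
A_k(x)\sim\frac{(-1)^{k+1}(2k-1)!!\,(2k)^{-x}}{\Gamma(-x)}.
\end{equation}
Most zeros of $A_k$ turn out to be of order $k$, where neither kind of result applies.

The closest result on zeros concerns the Gaussian unitary ensemble. There the expected trace of the $(2k)^{\rm th}$ power is also a polynomial in $n$ with leading term $C_kn^{k+1}$, and all of its zeros are purely imaginary (Stanley \cite[Corollary 3.3]{St}; see also \cite{CMOS}). The behaviour of $A_k$ is very different. It is closer to that of the Bernoulli polynomials, whose real zeros were counted by Inkeri \cite{In} and Delange \cite{De}. As in Szeg\H{o}'s work on the exponential series \cite{Sz}, the non-real zeros gather where two competing terms have equal size.

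In Section \ref{sec:limit} we find these two terms, uniformly for complex $x=O(k)$, and deduce the limit law of the points $x_j^{(k)}/k$. Its support consists of an interval $[0,\alpha]$ and two arms, which leave $\alpha$ and go to infinity in the directions $\pm3\pi/4$.

In Section \ref{sec:real} we determine the number of real zeros up to a bounded error. We then describe the largest zeros, which the limit law does not see.

\section{The limit law for the zeros of the moment polynomials}\label{sec:limit}

Logarithms and powers are principal unless stated otherwise. The letters $c,C$ denote positive constants, and $X\asymp X'$ means $cX'\leq X\leq CX'$. Consider the open set
\[
\W=\{\rho e^{i\theta}:\ \rho\geq0,\ |\theta|\leq\pi,\ 8\rho^2\cos(2\theta/3)<1\}
\]
and the function
\[
F(w)=(w-1)\log(-w)-w\log(1+R)+\log\frac{R-w}2-1,\qquad R=\sqrt{1+w^2}.
\]
It is analytic on $\W\setminus[0,\infty)$, with $F'(w)=\log(-w)-\log(1+R)-1/w$. The function
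\[
S(w)=\Re F(w)+\log|4w|
\]
extends continuously to $\W$, so $\Re F$ extends continuously to $\W\setminus\{0\}$. Near a positive point of $\W$, $S$ is the sum of a harmonic function and $\pi|\Im w|$. Put
\[
\Lambda=\{w\in\W\setminus\{0\}:\ \Re F(w)=0\}.
\]
Lemma \ref{lem:curve} will show that $\Lambda$ consists of two conjugate unbounded arms. They meet at the positive root $\alpha\approx0.1173$ of
\[
\alpha\arsinh(1/\alpha)+\arsinh\alpha+\log(2\alpha)+1=0.
\]

\begin{theorem}\label{thm:limit}
As $k\to\infty$, the measures $\frac1{k+1}\sum_j\delta_{x_j^{(k)}/k}$ converge weakly to the probability measure
\[
\nu=\mathbf 1_{[0,\alpha]}(w)\,dw+\frac1{2\pi}\mathbf 1_\Lambda(w)\,|F'(w)|\,|dw|.
\]
Moreover, a compact set disjoint from $Y=[0,\alpha]\cup\Lambda$ contains none of the points $x_j^{(k)}/k$ when $k$ is large.
\end{theorem}

The proof uses the parabolic cylinder function $D=D_x$. It is entire in $(x,z)$, real for real $x$ and $z$, and $D_n(z)=e^{-z^2/4}H_n(z)$. From now on
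\[
a=x+\tfrac12,\qquad w=a/k,\qquad\theta=\arg a.
\]
For $|z|^2>4|a|$ and $|\arg z|<\pi$ let
\[
\sigma=\sqrt{1-4a/z^2},\qquad q=z\sigma,\qquad \phi=\frac{zq}4+\frac a2-a\log z-a\log\frac{1+\sigma}2,\qquad f=z^{1/2}\sigma^{1/2}e^{\phi}D .
\]
Then $q^2=z^2-4a$ and $\phi'=q/2$. We call a piecewise smooth path from $z$ to infinity \emph{ascending} if it avoids $\pm2\sqrt a$, eventually stays in the sector $|\arg z|\leq\pi/8$, and $\Re\phi$ does not decrease along it. Here $q,\phi,f$ are continued along the path from infinity. The following facts are classical.

\begin{proposition}[See {\cite[\S12.2, \S12.9]{DLMF}} and {\cite[Ch.~6, Theorem 11.1]{Ol}}]\label{prop:known}
\ \\
{\rm(a)} We have $D''=\frac14(z^2-4a)D$ and $D'(z)D(-z)+D(z)D'(-z)=-\sqrt{2\pi}/\Gamma(-x)$. For fixed $x$ and $z\to\infty$ in closed subsectors of $|\arg z|<3\pi/4$, the function $z^{-x}e^{z^2/4}D(z)$ has an asymptotic expansion in powers of $z^{-2}$ with constant term $1$.\\
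{\rm(b)} (Liouville--Green estimate.) If there is an ascending path from $z$, then at $z$
\[
|f-1|,\ \left|\frac{df}{d\phi}\right|\leq e^V-1,\qquad\text{where}\quad V=\int_{\rm path}\frac{|3z^2+8a|}{2|q|^5}\,|dz|.
\]
\end{proposition}

By (a), the function $G=z/2+D'/D$ solves (\ref{riccati}) and has the expansion $\sum_jA_j(x)z^{-2j-1}$ in the same sectors. Furthermore
\begin{equation}\label{GJ}
G=\frac{z-q}2-\frac z{2q^2}+\frac q{2f}\frac{df}{d\phi},\qquad
J(z):=G(z)+G(-z)=-\frac{\sqrt{2\pi}}{\Gamma(-x)D(z)D(-z)}.
\end{equation}
For negative $x$ and imaginary $z$, $J$ is a multiple of the Askey--Wimp weight. We shall write $A_k(x)$ as a moment of $J$ along a suitable curve, plus corrections. Four lemmas prepare this. By symmetry we may assume in them that $0\leq\theta\leq\pi$.

The curve is defined through the argument of $zq$. For $|z|^2>4|a|$ and $|\arg z|<\pi$ put
\[
\Theta=2\arg z+\arg\sigma,\qquad \Z=\{z:|\Theta|\leq\pi\},\qquad L=\{z:\Theta=\pi\}.
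\]
Since $|\arg\sigma|<\pi/4$, the region $\Z$ lies in the sector $|\arg z|<5\pi/8$. We have
\begin{equation}\label{diff}
\frac{d\log(zq)}{d\log z}=1+\sigma^{-2},\qquad \Re(1+\sigma^{-2})>\frac32,\qquad d\phi=\frac{zq}2\,d\log z.
\end{equation}
Thus $\Theta$ increases strictly with $\arg z$ on every circle $|z|=r>2|a|^{1/2}$. Each level curve of $\Theta$ in $\Z$ meets each such circle once, and $|zq|$ increases with $|z|$ along it. The level curve $\Theta=-\pi$ is $-L$, so $\Z$ meets each of these circles in a half circle.

\begin{lemma}\label{lem:outer}
Let $\eps>0$. Every $z\in\Z$ with $4|a|\leq(1-\eps)|z|^2$ has an ascending path with $V\leq C_\eps|z|^{-2}$.
\end{lemma}
\begin{proof}
Go along the circle through $z$ to the curve $\Theta=0$, then follow this curve to infinity. By (\ref{diff}), on the circle
\begin{equation}\label{circle}
d\Re\phi=-\tfrac12|zq|\sin\Theta\;d\arg z,
\end{equation}
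and on the curve $d\Re\phi=\frac12|zq|\,d\log|z|$. So the path is ascending. Along it $|\sigma|^2\geq\eps$, hence the integrand of $V$ is $O(|z|^{-3})$. On the second part $|dz|\leq C_\eps\,d|z|$ by (\ref{diff}), and the bound follows.
\end{proof}

Next we parametrize $L$. Let $R_\lambda=\sqrt{\lambda^2+w^2}$, and put
\[
\lambda_*=\begin{cases}|w|\sqrt{8\cos(2\theta/3)},&\theta<3\pi/4,\\ 0,&\theta\geq3\pi/4,\end{cases}
\qquad p(\lambda)=\lambda+\Re\bigl(w\log(\lambda+R_\lambda)-w\log(-w)\bigr).
\]
Note that $w\in\W$ if and only if $\lambda_*<1$.

\begin{lemma}\label{lem:param}
The equation $zq=-2k\lambda$ parametrizes $L$ by $\lambda\in(\lambda_*,\infty)$. On $L$,
\begin{gather}
z^2=-2k(R_\lambda-w),\qquad \lambda\frac{d\log z^2}{d\lambda}=1+\frac w{R_\lambda}=\frac2{1+\sigma^{-2}},\label{par1}\\
2\phi+i\pi a=a-k\lambda-a\log\bigl(k(\lambda+R_\lambda)\bigr).\label{par2}
\end{gather}
For $a\neq0$, the limit $p(\lambda_*)$ is positive if $\theta<3\pi/4$ and zero otherwise.
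\end{lemma}
\begin{proof}
From $z^2=-2k\lambda/\sigma$ and $q^2=-2k\lambda\sigma$ we get $w=\frac\lambda2(\sigma-\sigma^{-1})$. The number $\frac\lambda2(\sigma+\sigma^{-1})$ has positive real part and square $\lambda^2+w^2$, so it equals $R_\lambda$. With (\ref{diff}) this gives (\ref{par1}). Formula (\ref{par2}) follows by adding the identities
\[
2\log z+\log\sigma=\log(2k\lambda)+i\pi,\qquad 2\log\frac{1+\sigma}2-\log\sigma=\log\frac{\lambda+R_\lambda}{2\lambda}.
\]

It remains to find where $L$ starts. The case $a=0$ is trivial. At $z=2\sqrt a\,e^{i\psi}$, $0<|\psi|<\pi$, the boundary values are
\[
\Theta=\theta+\frac{3\psi}2+\frac\pi4\operatorname{sgn}\psi,\qquad|zq|=4|a|\sqrt{2|\sin\psi|},
\]
while $|\Theta|\leq\theta+\pi/4+o(1)$ as $z\to2\sqrt a$. So if $\theta\geq3\pi/4$, then $L$ starts at $2\sqrt a$. If $\theta<3\pi/4$, it starts at
\[
z_*=2\sqrt a\,e^{i\psi_*},\qquad\psi_*=\frac\pi2-\frac{2\theta}3 .
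\]
In both cases the initial value of $|zq|$ is $2k\lambda_*$.

Since $2\phi(2\sqrt a)=a-a\log a$, formula (\ref{par2}) gives $kp(\lambda)=2\Re\bigl(\phi(2\sqrt a)-\phi(z)\bigr)$. Hence $p(\lambda_*)=0$ in the first case. In the second case (\ref{circle}) gives $kp(\lambda_*)=\int_0^{\psi_*}|zq|\sin\Theta\,d\psi$, which is positive because $0<\Theta<\pi$ on this arc.
\end{proof}

\begin{lemma}\label{lem:curve}
We have $\Lambda=\{\rho(\theta)e^{i\theta}:|\theta|<3\pi/4\}$, where $\rho$ is positive, even, continuous, and tends to infinity as $|\theta|\to3\pi/4$. Also $F'\neq0$ on $\Lambda\setminus\{\alpha\}$. Let
\[
\Omega_1=\{se^{i\theta}:|\theta|<3\pi/4,\ s>\rho(\theta)\},\qquad\Omega_0=\C\setminus(\Omega_1\cup\Lambda).
\]
Then $\Omega_0\subset\W$, and $\Re F$ is positive on $\Omega_0\setminus\{0\}$ and negative on $\Omega_1\cap\W$.
\end{lemma}
\begin{proof}
Fix $w\neq0$. As $\lambda$ runs through $(\lambda_*,\infty)$, the point $w/\lambda$ runs through the part of its ray lying in $\W\setminus\{0\}$. By the definition of $F$ and (\ref{par1}),
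\begin{equation}\label{g}
g(\lambda):=\lambda\Re F(w/\lambda)=\lambda\log\left|\frac{z^2}{4a}\right|-p(\lambda).
\end{equation}
Since $p'=\Re(1+w/R_\lambda)$, we get $g'=\log|z^2/4a|$. This is positive and tends to infinity. The initial value of $g$ is $-p(\lambda_*)$. By Lemma \ref{lem:param}, $g$ therefore has exactly one zero, a simple one, if $\theta<3\pi/4$, and $g$ is positive otherwise.

This proves all the claims except the continuity and the limit of $\rho$. Continuity follows from the sign change. For the limit, fix $s>0$. The point $se^{3\pi i/4}$ lies in the open set $\{w\in\W\setminus\{0\}:\Re F>0\}$, so $\rho(\theta)>s$ for $\theta$ near $3\pi/4$.
\end{proof}

For $r>2|a|^{1/2}$ let $\Z_r$ and $L_r$ be the parts of $\Z$ and $L$ in $|z|\geq r$. When $\theta<3\pi/4$ we also need radii $r<2|a|^{1/2}$. In that case $\Z_r$ is the closure of $\Z$ together with the half annulus
\[
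r\leq|z|\leq2|a|^{1/2},\qquad\psi_*-\pi\leq\arg(z/\sqrt a)\leq\psi_*,
\]
and $L_r$ is $L$ together with the radial segment from $rz_*/|z_*|$ to $z_*$. In both cases $\Z_r$ is bounded by $L_r$, by $-L_r$ and by a half circle $\Sigma_r$ of radius $r$.

The zeros of the Airy function $\Ai$ are real and simple. The largest is $\iota=-2.338\ldots$ and the next is $-4.087\ldots$

\begin{lemma}\label{lem:edge}
Let $\delta>0$, $0\leq\theta\leq3\pi/4-\delta$ and $r=2|a|^{1/2}\bigl(1-\frac32|a|^{-2/3}\cos\frac{2\theta}3\bigr)$. The following hold as $|a|\to\infty$, uniformly in $\theta$. The function $D$ has exactly one zero $\zeta(x)$ in $\Z_r$. It is simple, and
\begin{equation}\label{zeta}
\zeta(x)=2\sqrt a+(\iota+o(1))\,a^{-1/6}.
\end{equation}
On $\Sigma_r$ we have $G=O(r)$. On $\pm L_r$ we have $|\sigma|\geq c$ and $f=1+O(1/|a|)$.
\end{lemma}
\begin{proof}
Put $t=z/(2\sqrt a)$ and $u=a^{1/6}(z-2\sqrt a)=2a^{2/3}(t-1)$. Then $d\phi=2a\sqrt{t^2-1}\,dt$. So whether a path in the $t$-plane is ascending depends only on $\theta$, and
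\[
V=\frac1{8|a|}\int\frac{|3t^2+2|}{|t^2-1|^{5/2}}\,|dt|.
\]
By the proof of Lemma \ref{lem:param}, the paths $\pm L_r$ stay at a positive distance from $t=1$, uniformly in $\theta$. By symmetry they also stay away from $t=-1$, so $|\sigma|\geq c$ on them. The half annulus also stays away from $t=-1$. We treat three parts of $\Z_r$.

\emph{Points with $|t-1|\geq\eta$, for any fixed $\eta>0$.} We claim that they have ascending paths with $V=O(1/|a|)$. By Lemma \ref{lem:outer} and compactness, it suffices to prove this for $(\theta,t)$ near a pair $(\theta_0,t_0)$, where $t_0\neq1$ lies on the unit half circle bounding $\Z$.

Arbitrarily close to $t_0$ there is an interior point $t_1$ of $\Z$ with $\Re\phi(t_1)>\Re\phi(t_0)$. Indeed, if $\Theta(t_0)=0$ we move radially outwards. Otherwise we move along the circle so that $|\Theta|$ decreases, which strictly increases $\Re\phi$ by (\ref{circle}), and then move very slightly outwards. These properties of $t_1$ persist for $(\theta,t)$ near $(\theta_0,t_0)$. Now $\phi$ is a local coordinate at $t_0$. Join $t$ to $t_1$ by a segment in this coordinate, and continue by Lemma \ref{lem:outer}. This proves the claim.

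\emph{Points with $|t-1|\leq\eta$ and $|u|\geq M$.} The equation $\frac23v^{3/2}=\phi(z)-\phi(2\sqrt a)$ defines a conformal coordinate $v=u(1+O(t-1))$ on a small fixed disc $|t-1|<2\eta_0$. We take $\eta$ much smaller than $\eta_0$, and $M$ large. The inequality $|z|\geq r$ gives $|\arg(t-1)|\leq\pi/2+O(\eta+1/M)$. Since $2\theta/3\leq\pi/2-2\delta/3$, it follows that $|\arg v|\leq\pi-\delta/3$. So $\omega=v^{3/2}$ satisfies $|\arg\omega|\leq3\pi/2-\delta/2$.

We draw the path in the variable $\omega$. If $|\arg\omega|>\pi$, go vertically until $|\arg\omega|=\pi$. Then go along a circle about $0$ until $\arg\omega=0$, and along the positive axis until $|t-1|=\eta_0$. The real part of $\omega$ never decreases. At the last point $\arg(t-1)=-2\theta/3+O(\eta_0)$, so $|t|\geq1+c$ and $\Theta=2\theta/3+O(\eta_0)$. Hence Lemma \ref{lem:outer} continues the path. Up to that point $|\omega|$ is at least $\sin(\delta/2)$ times its initial value, and the integrand of $V$ is $O(|\omega|^{-2}|d\omega|)$. Therefore $V=O(|u|^{-3/2})$.

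For large $M$ and $|a|$, Proposition \ref{prop:known}(b) shows that $D\neq0$ on these two parts, and that $f=1+O(1/|a|)$ on $\pm L_r$. By (\ref{GJ}), $G=O(r)$ on the corresponding portion of $\Sigma_r$.

\emph{Points with $|u|\leq M$.} Let $y(u)$ be a multiple of $D(z)$ with $|y(0)|^2+|y'(0)|^2=1$. Then $y''=(u+\frac14a^{-2/3}u^2)y$. So every sequence of values of $a$ has a subsequence along which $y$ converges locally uniformly to a nonzero solution of Airy's equation. By the previous part and (\ref{GJ}), $y'/y=-\sqrt u\,(1+O(u^{-3/2})+o(1))$ on bounded intervals of real $u\geq M$. Thus the limit decreases in modulus for large $u>0$, and it is a multiple of $\Ai$.

In the $u$-plane, $\Z_r$ converges to the half plane $\Re\bigl(e^{-2i\theta/3}(u+3)\bigr)\geq0$. Its boundary crosses the real axis transversally at $-3$, between the first two zeros of $\Ai$. Hurwitz's theorem now gives exactly one zero in $\Z_r$, at $u=\iota+o(1)$. Also $y'/y$ is bounded on the remaining portion of $\Sigma_r$, so $G=O(r)$ there too.
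\end{proof}

For negative $\theta$ we define $\zeta$ by conjugation. The proof shows that $\zeta(x)$ is the only zero of $D$ with $|u-\iota|<1$. Hence it is analytic in $x$ for $|\arg a|<3\pi/4-\delta$ and large $|a|$. For a large integer $n$, $\zeta(n)$ is the largest root of $H_n$, because $\Z_r\supset[r,\infty)$.

One of the two competing terms is $2\zeta(x)^{2k}$. The other, defined for $w\in\W$, is
\[
T_k(x)=\frac{2(-1)^{k+1}k^{k-x}}{\Gamma(-x)}\sqrt{1+\frac wR}\,\left(\frac{2(R-w)}e\right)^k\left(\frac e{1+R}\right)^a .
\]
By (\ref{diff}) and (\ref{par1}), $\Re(1+w/R)>0$ on $\W$. So $T_k$ is analytic, and its zeros are those of $1/\Gamma(-x)$. Let $d(x)=\min\bigl(1,\operatorname{dist}(x,\{0,1,2,\dots\})\bigr)$. Stirling's formula, combined with the reflection formula when $\Re a\geq0$, gives
\begin{equation}\label{stirling}
|1/\Gamma(-x)|\asymp d(x)\exp\Re\bigl(a\log(-a)-a\bigr)
\end{equation}
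uniformly in $\C$. Consequently, for $w$ in a compact subset of $\W$,
\begin{equation}\label{Tsize}
|T_k(x)|\asymp d(x)\,k^{k+1/2}e^{kS(w)}.
\end{equation}

\begin{proposition}\label{prop:asym}
Let $K$ be compact. The following hold as $k\to\infty$, uniformly for $w=(x+\frac12)/k\in K$.\\
{\rm(a)} If $K\subset\Omega_0$, then $A_k(x)=T_k(x)(1+o(1))+O\bigl(k^ke^{k(S(w)-c)}\bigr)$.\\
{\rm(b)} If $K\subset\Omega_1$, then $A_k(x)=2\zeta(x)^{2k}(1+o(1))$.\\
{\rm(c)} If $K\subset\{w\in\W\setminus\{0\}:|\arg w|<3\pi/4\}$, then $A_k(x)=T_k(x)(1+o(1))+2\zeta(x)^{2k}(1+o(1))$.
\end{proposition}
The three open sets cover the plane. For fixed $x\notin\{0,1,2,\dots\}$, part (a) reduces to (\ref{fixedx}).

\medskip
\begin{proof}
We may assume $0\leq\theta\leq\pi$. Over a positively oriented half circle about $0$, the integral of $z^{2k-2j-1}$ is $\pi i$ if $j=k$ and zero otherwise. So the expansion of $G$ gives $\pi iA_k(x)=\lim_{s\to\infty}\int_{\Sigma_s}z^{2k}G\,dz$. By the residue theorem,
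\begin{equation}\label{contour}
A_k(x)=2\sum_{z\in\Z_r,\ D(z)=0}z^{2k}+\frac1{\pi i}\int_{\Sigma_r}z^{2k}G\,dz+\frac1{\pi i}\int_{L_r}z^{2k}J\,dz,
\end{equation}
provided $D\neq0$ on the boundary of $\Z_r$. In case (a) we take $r^2=k(4|w|+\eps)$ with a small $\eps>0$. In cases (b) and (c) we take $r$ from Lemma \ref{lem:edge}. By Lemmas \ref{lem:outer} and \ref{lem:edge}, in all cases the integral over $\Sigma_r$ is $O(r^{2k+2})$, and on $\pm L_r$ we have $|\sigma|\geq c$ and $f=1+O(1/k)$.

Replacing $z\in L_r$ by $e^{-i\pi}z$ leaves $\sigma$ unchanged and adds $i\pi a$ to $\phi$. So (\ref{GJ}) gives
\begin{equation}\label{Jasym}
J(z)=\frac{i\sqrt{2\pi}}{\Gamma(-x)}\,q\,e^{2\phi+i\pi a}\bigl(1+O(1/k)\bigr),\qquad z\in L_r.
\end{equation}
Let $L\cap L_r$ start at $\lambda=\lambda_0$, and let $I$ be its contribution to (\ref{contour}). By Lemma \ref{lem:param}, $q\,dz=-k(1+w/R_\lambda)\,d\lambda$, and
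\begin{equation}\label{I}
I=\frac{(-1)^{k+1}k^{k+1-a}}{\Gamma(-x)}\sqrt{\frac2\pi}\int_{\lambda_0}^\infty e^{k\Phi(\lambda)}\Bigl(1+\frac w{R_\lambda}\Bigr)\bigl(1+O(1/k)\bigr)\,d\lambda,
\end{equation}
where
\[
\Phi(\lambda)=\log\bigl(2(R_\lambda-w)\bigr)-w\log(\lambda+R_\lambda)-\lambda+w,\qquad
\Phi'(\lambda)=\Bigl(\frac1\lambda-1\Bigr)\Bigl(1+\frac w{R_\lambda}\Bigr).
\]
By (\ref{diff}), (\ref{par1}) and $|\sigma|\geq c$, the factor $1+w/R_\lambda$ is bounded, and its real part is bounded below by a positive constant. We draw two conclusions.

First, suppose $\lambda_0\leq1-c$. Then $\Re\Phi(\lambda)\leq\Re\Phi(1)-c(\lambda-1-\log\lambda)$ on the whole range, and $\Phi''(1)=-(1+w/R)$. By Laplace's method the integral in (\ref{I}) is $e^{k\Phi(1)}\sqrt{2\pi(1+w/R)/k}\,(1+o(1))$. That is,
\begin{equation}\label{IT}
I=T_k(x)(1+o(1)).
\end{equation}
Second, for any bounded $\lambda_0$, the maximum of $\Re\Phi$ is attained at $\max(1,\lambda_0)$, and $\Re\Phi$ decreases at least linearly for large $\lambda$. So by (\ref{stirling}),
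\begin{equation}\label{Ibound}
|I|\leq Ck\,|z|^{2k}e^{-kp(\lambda)}\Big|_{\lambda=\max(1,\lambda_0)}.
\end{equation}

In case (a) we have $e^{S(w)}>4|w|$ on $K$ by Lemma \ref{lem:curve}. We also have $2|R-w|>4|w|$, because $\lambda=1$ corresponds to a point of $L$. Choose $\eps$ so that both left-hand sides exceed $4|w|+2\eps$. Then $r^{2k+2}=O(k^ke^{k(S(w)-c)})$ and $\lambda_0\leq1-c$. By Lemma \ref{lem:outer} the sum in (\ref{contour}) is empty, so (\ref{IT}) proves (a).

In cases (b) and (c) the sum is $2\zeta(x)^{2k}$. From (\ref{zeta}),
\[
\frac{|\zeta(x)|}{2|a|^{1/2}}=1+\frac{\iota+o(1)}2\,|a|^{-2/3}\cos\frac{2\theta}3 .
\]
Since $\iota>-3$, we get
\[
|\zeta(x)|^{2k}\geq r^{2k}e^{ck^{1/3}}\geq|4a|^ke^{-Ck^{1/3}}.
\]
Hence the integral over $\Sigma_r$ is $o(|\zeta|^{2k})$, and so is any term of size $O(|4a|^ke^{-ck})$.

The radial segment of $L_r$ has length $O(k^{-1/6})$, so $\phi$ varies by $O(k^{1/3})$ on it. By (\ref{stirling}) and (\ref{Jasym}) it contributes at most $|4a|^k\exp\bigl(-kp(\lambda_*)+O(k^{1/3})\bigr)$. This is negligible, since $p(\lambda_*)>0$. Therefore
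\[
A_k(x)=2\zeta(x)^{2k}(1+o(1))+I,\qquad\text{with }\lambda_0=\lambda_*.
\]
In case (c), $\lambda_*\leq1-c$ on $K$, and (\ref{IT}) applies. In case (b) we use (\ref{Ibound}). By (\ref{g}) its right-hand side is $Ck|4a|^ke^{kb(w)}$, where $b(w)=\Re F(w)$ if $\lambda_*<1$ and $b(w)=-p(\lambda_*)$ otherwise. The function $b$ is continuous, and it is negative on $K$ by Lemmas \ref{lem:param} and \ref{lem:curve}. So $I$ is negligible.
\end{proof}

\begin{proof} (of Theorem \ref{thm:limit}).
Consider the subharmonic functions
\[
U_k(w)=\frac1k\log\left|k^{-k}A_k(kw-\tfrac12)\right|.
\]
Let $U=S$ on $\Omega_0$ and $U=\log|4w|$ on $\Omega_1\cup\Lambda$. This function is continuous. By (\ref{zeta}), (\ref{Tsize}) and parts (a), (b) of Proposition \ref{prop:asym}, $U_k\to U$ locally uniformly on $\C\setminus Y$. This proves the last claim of the theorem.

By (\ref{dyck}), $|A_k(x)|\leq4^k|x|(|x|+k)^k$, so the $U_k$ are locally uniformly bounded above. A sequence of subharmonic functions with this property either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Ho}. As $Y$ has zero area, we conclude that $U_k\to U$ in $L^1_{\rm loc}$. Taking Laplacians,
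\[
\frac1k\sum_j\delta_{(x_j^{(k)}+1/2)/k}\longrightarrow\frac1{2\pi}\Delta U\qquad\text{vaguely}.
\]

The limit is supported on $Y$, and it has no atoms because $U$ is continuous. Near a point of $(0,\alpha)$, $U$ is a harmonic function plus $\pi|\Im w|$, which gives Lebesgue measure. Near a point of $\Lambda\setminus\{\alpha\}$ we have $U=\log|4w|+\max(\Re F,0)$, which gives $\frac1{2\pi}|F'||dw|$. So the limit is $\nu$.

It remains to check that $\nu$ has mass one. On the upper arm of $\Lambda$ the function $F$ is purely imaginary and $F'\neq0$, so $\Im F$ is monotone. At the endpoint $\alpha$ its limit is $\pi(1-\alpha)$. For large $w$ with $\arg w$ near $3\pi/4$,
\[
F(w)=\log\frac{1+\sqrt{1+w^{-2}}}2+w\arsinh\frac1w-1=\frac1{12w^2}+O(|w|^{-4}),
\]
so at infinity the limit is $0$. Each arm therefore has mass $(1-\alpha)/2$, and the vague convergence is weak convergence.
\end{proof}

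\begin{remark}
The coefficients of $A_k$ alternate in sign, but a positive proportion of its zeros lie in the left half plane. The upper arm crosses the imaginary axis at $iy$, where $y\approx0.290$ solves $\pi y/2=1+\log(2y)$. So this proportion tends to $\frac1\pi\Im F(iy)=\frac1\pi\bigl(\arccos y-y\arcosh(1/y)\bigr)\approx0.23$.
\end{remark}

\section{The real zeros and the largest zeros of the moment polynomials}\label{sec:real}

Theorem \ref{thm:limit} puts about $\alpha k$ zeros close to the real axis. We now show that they are real, and count them more precisely. Put
\[
\kappa=\frac1\alpha+\arsinh\frac1\alpha,\qquad\beta=\frac{|\iota|}{\kappa\alpha^{2/3}}\approx0.859,\qquad\gamma=\frac1{2\kappa}\approx0.044 .
\]
For an integer $m$ let $Q_m$ be the square $|\Re x-m|\leq\frac12$, $|\Im x|\leq\frac12$.

\begin{theorem}\label{thm:real}
As $k\to\infty$, both the number of real zeros of $A_k$, counted with or without multiplicity, and its largest real zero are equal to
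\[
\alpha k+\beta k^{1/3}+\gamma\log k+O(1).
\]
Moreover, for every $\eps>0$ there is $c>0$ such that, for large $k$ and every integer $0\leq m\leq(\alpha-\eps)k$, the square $Q_m$ contains exactly one zero of $A_k$. This zero is real, simple, and within $e^{-ck}$ of $m$.
\end{theorem}

We need the classical estimate for the largest root of $H_m$ \cite[\S18.16(v)]{DLMF}. In our normalization it reads
\begin{equation}\label{largest}
\zeta(m)=2(m+\tfrac12)^{1/2}+\iota\,(m+\tfrac12)^{-1/6}+O(m^{-5/6}).
\end{equation}

\begin{proof} (of Theorem \ref{thm:real}).
Let $0\leq m\leq(\alpha-\eps)k$. On $Q_m$ we have $d(x)=|x-m|$. By Proposition \ref{prop:asym}(a) and (\ref{Tsize}), $|A_k-T_k|<|T_k|$ on the boundary of $Q_m$. By Rouch\'e's theorem $A_k$ has exactly one zero in $Q_m$, counted with multiplicity, and it is real by symmetry. At this zero the same two estimates give $|x-m|=O(e^{-ck})$. This proves the second claim.

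By (\ref{dyck}) all real zeros lie in $[0,k]$. Fix $\eps$ so small that Proposition \ref{prop:asym}(c) applies to the disc $|w-\alpha|\leq2\eps$. By part (b), $Q_m$ contains no zero if $(\alpha+\eps)k\leq m\leq k$. It remains to examine the squares with $|m-\alpha k|\leq\eps k$. For these put
\[
w_m=(m+\tfrac12)/k,\qquad B_m=k^{k+1/2}e^{kS(w_m)},\qquad E_m=\zeta(m)^{2k}.
\]
The function $S$ is Lipschitz near $\alpha$. Also, Cauchy's estimate for $\log(\zeta(x)/2\sqrt a)$ on discs of radius $ck$ gives $\zeta'/\zeta=O(1/k)$. Hence
\begin{equation}\label{compare}
|T_k(x)|\asymp d(x)B_m,\qquad|\zeta(x)|^{2k}\asymp E_m\qquad\text{for }|x-m|\leq2,
\end{equation}
uniformly in $m$ and $k$. By (\ref{largest}),
\[
\log\frac{B_m}{E_m}=\ell(w_m)+o(1),\qquad\ell(w)=k\Re F(w)+|\iota|k^{1/3}w^{-2/3}+\tfrac12\log k.
\]
On the positive axis the derivative of $\Re F$ is $-1/w-\arsinh(1/w)$, which equals $-\kappa$ at $\alpha$. So $\ell'\leq-ck$ on the range considered. With $X_k=\alpha k+\beta k^{1/3}+\gamma\log k$, Taylor's formula gives
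\[
\ell(X_k/k)=-\kappa(\beta k^{1/3}+\gamma\log k)+|\iota|\alpha^{-2/3}k^{1/3}+\tfrac12\log k+O(k^{-1/3})=o(1).
\]

Let $N$ be a large constant, and apply Proposition \ref{prop:asym}(c) together with (\ref{compare}). There are three cases.

If $m\leq X_k-N$, then $B_m/E_m$ is large, so $|A_k-T_k|<|T_k|$ on the boundary of $Q_m$. As before, $Q_m$ contains exactly one zero, which is real and simple.

If $m\geq X_k+N$, then $B_m/E_m$ is small. The term $2\zeta^{2k}$ dominates on all of $Q_m$, and there is no zero.

If $|m-X_k|<N$, then $B_m\asymp E_m$, so $A_k=O(E_m)$ on the disc $|x-m|\leq2$. At its centre $A_k(m)=M_m(2k)\geq E_m$. By Jensen's formula the disc $|x-m|\leq1$, and hence $Q_m$, contains $O(1)$ zeros.

Adding up over $m$ proves the first claim.
\end{proof}

Since $\nu$ has unbounded support, the largest zeros grow faster than $k$. Their size can be read off from (\ref{dyck}). Let $\mathcal B$ be the area under the standard Brownian excursion, and let $\Psi(s)=E\,e^{-\sqrt2\,s\mathcal B}$.

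\begin{proposition}\label{prop:largest}
The entire function $\Psi$ has infinitely many zeros. List them with multiplicity as $s_1,s_2,\dots$, where $0<|s_1|\leq|s_2|\leq\dots$. For each fixed $j$, the $j^{\rm th}$ largest modulus of a zero of $A_k$ is asymptotic to $k^{3/2}/|s_j|$ as $k\to\infty$.
\end{proposition}
\begin{proof}
Let $P$ be a uniformly chosen Dyck path of length $2k$, and let $h=\max_ih_i$. It is known that $k^{-3/2}\sum_ih_i\to\sqrt2\,\mathcal B$ in distribution \cite{Ta}, and that $\Pr(h\geq y\sqrt k)\leq Ce^{-cy^2}$ for all $k$ and $y\geq0$ \cite{ADJ}. With $x=k^{3/2}/s$, formula (\ref{dyck}) reads
\[
\frac{A_k(x)}{C_kx^{k+1}}=E\prod_{i=1}^k\Bigl(1-\frac{sh_i}{k^{3/2}}\Bigr)=:\Psi_k(s).
\]
Since $h_i\leq k$ and $k^{-3}\sum_ih_i^2\leq h^2/k^2\to0$ in probability, the product tends to $e^{-\sqrt2s\mathcal B}$ in distribution. Its modulus is at most $e^{|s|h/\sqrt k}$. So it is uniformly integrable, and $|\Psi_k(s)|\leq Ce^{C|s|^2}$. By Vitali's theorem $\Psi_k\to\Psi$ locally uniformly, and $\Psi$ has order at most two.

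Suppose $\Psi$ had finitely many zeros. By Hadamard's theorem it would be a polynomial times $e^{b_1s+b_2s^2}$, with $b_1,b_2$ real. But $|\Psi|\leq1$ on the positive axis and on the imaginary axis. This forces $b_2=0$, and then the polynomial is constant. So $\mathcal B$ would be deterministic, which is false. Since $\Psi(0)=1$, Hurwitz's theorem completes the proof.
\end{proof}

\section{Concluding remarks}

At an integer $n$ of order $k$, the sum $M_n(2k)$ is dominated by the two extreme roots of $H_n$. The polynomial that interpolates these values carries a second term $T_k$. This term vanishes at the integers, but it dominates between them up to about $\alpha k$. Its zeros produce the stem of $Y$, and its balance with the extreme roots produces the two arms. The correction $\beta k^{1/3}$ in Theorem \ref{thm:real} comes from the distance between the largest root of $H_n$ and the edge of the semicircle.

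We have not located individually the $o(k)$ zeros whose modulus lies between the scales $k$ and $k^{3/2}$. Another question is raised by the comparison with the Gaussian unitary ensemble. Its moment polynomials have the same leading term as $A_k$ but purely imaginary zeros, so the zeros distinguish two models which the semicircle law does not. It would be interesting to know which limit sets arise from the expected traces of other Wigner matrices.

\end{document}
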